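# Computing and Achieving Rate-Distortion-Perception Functions from Samples: Minimax Limits for $f$-Divergence Constraints and Bounded Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples of an unknown source $p$ are needed to compute, and to achieve, its rate-distortion-perception function (RDPF) under a constraint $D_f(p\|q)\le P$ on the reconstruction law $q$. The alphabet is any standard Borel space, the distortion is any known measurable function with values in $[0,1]$, and errors are worst-case. For $P>0$, every accuracy can be reached with a sample size independent of the alphabet and the distortion if and only if $f(0)=\infty$.

At any rate $R>0$, consider test channels learned from $n$ samples, with the samples serving as common randomness. Their minimax excess distortion tends to the largest mass that the constraint lets $q$ place on a $p$-null set. If $f(u)/\log(1/u)\to\gamma\in(0,\infty]$ as $u\to0$, it is asymptotic to $(R+P/\gamma)/\log n$. In both statements, the minimax error in estimating the optimal distortion is asymptotically half as large.

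For the Lagrangian form of the RDPF at a distortion multiplier $s$, we determine the minimax error for every $f$, $P$ and $n\ge2$, up to factors depending only on $s$. This order is attained by solving one finite RDP problem on the samples. For total variation, Jensen–Shannon and forward Kullback–Leibler constraints with $P>0$, the worst-case error does not vanish. For these we prove dimension-free polynomial rates for the Lagrangian under squared error on a Hilbert ball.

## I. Introduction

The rate-distortion-perception (RDP) trade-off of Blau and Michaeli [2] and Matsumoto [3] adds to Shannon's problem a bound on a divergence between the laws of the source and of its reconstruction. Closed forms are rare, so the RDPF usually has to be computed. Serra, Stavrou and Kountouris [1] developed algorithms for a known source on a finite alphabet under an $f$-divergence constraint. They left general alphabets and continuous sources open. They also observed that data-driven methods need much data and may generalize poorly, and that the choice of divergence is unsettled.

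These issues are linked, because the sources for which perception matters have enormous alphabets and are known only through samples. We therefore ask for which $f$ the RDPF can be computed and achieved from a number of samples that does not depend on the alphabet, and how large that number must be.

A sample of size $n$ misses events of probability much smaller than $1/n$. An optimal test channel can exploit such events in two ways. It can spend rate to concentrate on rare pairs of letters, or it can spend its perception budget to concentrate on rare output letters. We show that for bounded distortion these are the only first-order obstacles, and we compute their cost.

### A. Related Work

For known finite sources, the schemes of [1] were followed by a primal-dual method with a global convergence rate [5]. Both work with a table indexed by pairs of letters. For continuous sources there are methods for the Gaussian case [6] and for perfect realism [7]. The overview [8] lists broadly applicable computation as an unfinished task.

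Estimation from samples has been studied for the classical rate-distortion function. Harrison and Kontoyiannis [9] proved consistency of plug-in estimators, and neural estimators appear in [10], [11]. Yang *et al.* [12] obtained an $n^{-1/2}$ rate for the Lagrangian under squared error, with dimension-dependent constants. They note that their method needs $e^R$ particles at rate $R$. A related barrier for estimating mutual information is proved in [17].

Three works are closest to ours.

- Rigollet and Stromme [13] proved a dimension-free $n^{-1/2}$ rate for entropic optimal transport with bounded cost. This gives the Lagrangian upper bound of our Theorem 2 at perfect realism. We borrow their idea of evaluating population potentials on the sample.
- Duchi and Namkoong [14] studied estimation of worst-case expectations over $f$-divergence balls. This is the special case in which $d(x,y)$ does not depend on $x$. The polynomial exponents in our Table I already occur there.
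- Block and Polyanskiy [15] showed that a sample selected from i.i.d. draws can imitate any target in an $f$-divergence ball only under a growth condition, which in our convention is $f(0)=\infty$; see also [16]. Their problem has no rate constraint, and their converse requires the output to be one of the samples. Ours allows any output.

We also use moment matching from property estimation [18]–[20], exchangeability as in conformal prediction [21], and Rademacher bounds as in Hilbert-space quantization [22]. We know of no earlier minimax result for the RDPF with $P>0$.

### B. Contributions

All results concern single-letter constraints and distortions with values in $[0,1]$.

- For $R>0$, Theorem 1 gives the exact limits of the minimax excess distortion and estimation error for every $f$. It gives the exact $1/\log n$ term when $f(u)/\log(1/u)$ has a limit in $(0,\infty]$. The learned channel meets the rate and perception constraints without slack, with the training set counted as common randomness.
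- Theorem 2 determines the minimax error for the Lagrangian for every $f$ and $P$, up to factors depending only on the multiplier. It reduces a general source to a finite problem of the form treated in [1].
- For $f(0)<\infty$ and $P>0$, Theorem 3 gives upper bounds when the distortion is continuous in its second argument and has small Rademacher complexity. On $N$ letters, estimating the Lagrangian to a small fixed accuracy then takes $\Theta(\log N)$ samples, against $O(1)$ when $f(0)=\infty$ (Corollary 1).

### C. Notation

Logarithms are natural, and $C$ denotes universal constants. We write $[n]=\{1,\dots,n\}$, $u_n$ for the uniform law on $[n]$, $a\wedge b=\min(a,b)$, and $\mathrm{TV}$ for half the $\ell^1$ distance. For a joint law $\pi$, $I(\pi)$ is its mutual information and $\pi(d)$ its expected distortion. Minimizers of finite-dimensional programs are chosen as Borel functions of the data.

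## II. Preliminaries

### A. Rate-Distortion-Perception Functions

An *instance* consists of a standard Borel space $\mathcal X$, a Borel function $d:\mathcal X^2\to[0,1]$, and a law $p$ on $\mathcal X$. Fix $P\in[0,\infty)$. A law $\pi$ on $\mathcal X^2$ is *feasible* if its first marginal is $p$ and its second marginal $q$ satisfies $D_f(p\|q)\le P$.

**Definition 1.** (RDPF) With infima over feasible $\pi$, and for $s\ge0$, let
$$R(D,P)=\inf\{I(\pi):\pi(d)\le D\},\qquad \mathsf D(R,P)=\inf\{\pi(d):I(\pi)\le R\},$$
$$F_s(D,P)=\inf\{I(\pi)+s(\pi(d)-D)_+\},\qquad L(s)=F_s(0,P).$$

The first two functions describe the trade-off achievable with common randomness [4]. The Lagrangian $L(s)$ gives the supporting line of $R(\cdot,P)$ with slope $-s$. Since $F_s(D,P)=\inf_{D'}\{R(D',P)+s(D'-D)_+\}$, we have $F_s(D,P)=R(D,P)$ whenever $R(\cdot,P)$ has a subgradient in $[-s,0]$ at $D$.

### B. The Family of $f$-Divergences

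Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Subtracting a supporting line at $1$ leaves the divergence unchanged, so we assume $f\ge0$. Put $\varphi(t)=tf(1/t)$, and define $f(0)$ and $\varphi(0)$ as limits. Then $\varphi$ is convex, nonnegative and zero at $1$, and its slopes increase to $f(0)$. If $q=wp+q^\perp$ is the Lebesgue decomposition, then
$$D_f(p\|q)=\int\varphi(w)\,dp+f(0)\,q^\perp(\mathcal X),$$
with $0\cdot\infty=0$. We use joint convexity, lower semicontinuity and data processing [23]. The choice $f\equiv0$ gives classical rate-distortion theory.

**Definition 2.** (Mass profile) For $\theta\in[0,1]$ and $n\ge1$, let
$$\omega(\theta)=\max\{\lambda: D_f(\mathrm{Ber}(\theta)\|\mathrm{Ber}(\lambda))\le P\},\qquad \rho_n=\sup_{1/n\le\theta\le1}\frac{\omega(\theta)}{\sqrt{n\theta}}.$$

By data processing, for every Borel set $A$,
$$D_f(p\|q)\le P\quad\Longrightarrow\quad q(A)\le\omega(p(A)).\tag{1}$$
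The function $\omega$ is concave with $\omega(1)=1$, hence nondecreasing. Lower semicontinuity of $D_f$ makes it continuous at $0$. For $P>0$ we have $\omega(0)=0$ if and only if $f(0)=\infty$. Finally,
$$\max\{\omega(1/n),n^{-1/2}\}\le\rho_n\le\max\{\omega(n^{-1/2}),n^{-1/4}\},$$
so $\rho_n\to\omega(0)$.

### C. Estimators and Learning Rules

Let $S$ consist of $n$ independent samples from $p$. Procedures may use $\mathcal X$, $d$, $f$ and the constraint levels, with unlimited computation, but they see $p$ only through $S$.

**Definition 3.** (Learning rule) A learning rule is a Markov kernel $Q(dy|x,S)$ such that, for every source $p$,
$$I(X;Y|S)\le R\quad\text{and}\quad D_f(p\|\mathrm{law}(Y))\le P,$$
where $X\sim p$ is independent of $S$ and $Y\sim Q(\cdot|X,S)$.

Thus $S$ is common randomness, and the law of $Y$ is averaged over it, as in [1], [4]. Since $I(X;Y)\le I(X;Y|S)$, every rule has distortion at least $\mathsf D(R,P)$. Define the minimax excess distortion and estimation error by
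$$\mathcal R_n=\sup_{\mathcal X,d}\ \inf_Q\ \sup_p\ \{\mathbb E\,d(X,Y)-\mathsf D(R,P)\},$$
$$\mathcal E_n=\sup_{\mathcal X,d}\ \inf_{\hat\theta}\ \sup_p\ \mathbb E\,|\hat\theta(S)-\mathsf D(R,P)|.$$
Define $\mathcal E_n^L(s)$ like $\mathcal E_n$, with $L(s)$ in place of $\mathsf D(R,P)$.

## III. Main Results

**Theorem 1.** (Exact minimax limits) *Fix $R>0$ and $P\ge0$.*

*(i) For every $f$,*
$$\lim_{n\to\infty}\mathcal R_n=\omega(0),\qquad \lim_{n\to\infty}\mathcal E_n=\frac{\omega(0)}2.$$

*(ii) If $f(u)/\log(1/u)\to\gamma\in(0,\infty]$ as $u\to0$, then, with $P/\infty=0$,*
$$\mathcal R_n=\frac{R+P/\gamma+o(1)}{\log n},\qquad \mathcal E_n=\frac{R+P/\gamma+o(1)}{2\log n}.$$

*Proof:* See Appendices F and G. ∎

**Remark 1.** (On Theorem 1) In case (ii), excess distortion $\varepsilon$ takes $\exp\{(R+P/\gamma+o(1))/\varepsilon\}$ samples. A sample contains about $n^2$ pairs, so one might hope to replace $\log n$ by $2\log n$. The theorem rules this out.

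### A. Computation at a Finite Slope

Much faster rates are possible where the slope of the RDPF is bounded. They come from the following program.

**Definition 4.** (Empirical problem) Draw $X_1,\dots,X_n,Y_1,\dots,Y_m$ independently from $p$. Fix a countable set $\mathcal Z\subseteq\mathcal X$ of *free letters*, empty unless stated otherwise. Rows are indexed by $[n]$ and columns by the disjoint union $[m]\sqcup\mathcal Z$. Row $i$ carries the letter $X_i$, column $j\in[m]$ carries $Y_j$, and a free column carries itself. Distortion is evaluated on these letters.

A joint law $\hat\pi$ of a row and a column is *empirically feasible* if its row marginal is $u_n$ and its column marginal $b$ satisfies $D_f(u_m\|b)\le P$. With infima over such laws, let
$$\hat{\mathsf D}=\inf\{\hat\pi(d):I(\hat\pi)\le R\},\qquad \hat F=\inf\{I(\hat\pi)+s(\hat\pi(d)-D)_+\}.$$

For $m=n$ and $\mathcal Z=\emptyset$, this is the problem of [1] for a uniform $n$-letter source with distortion matrix $[d(X_i,Y_j)]$.

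**Theorem 2.** (Minimax rate for every $f$) *Let $s>0$, $D\ge0$, $m=n$ and $\mathcal Z=\emptyset$. For every $f$, $P$ and instance,*
$$\mathbb E\,|\hat F-F_s(D,P)|\le C(1+s)e^{2s}\rho_n.\tag{2}$$
*Moreover, for every $n\ge2$,*
$$\frac{s}{82}\,\rho_n\le\mathcal E^L_n(s)\le C(1+s)e^{2s}\rho_n.$$

*Proof:* See Appendix H. ∎

In particular, (2) bounds the error in $R(D,P)$ itself at every point with a subgradient in $[-s,0]$.

### B. Divergences with $f(0)<\infty$

For these divergences and $P>0$, vanishing error requires a restriction on the distortion. Put $\kappa(T)=f(0)-\varphi'_+(T)$, where $\varphi'_+$ is the right derivative. Then $\kappa(T)$ decreases to $0$.

**Theorem 3.** (Free letters) *Let $f(0)<\infty$, $P>0$, $s>0$ and $D\ge0$. Let $\mathcal X$ be Polish, $d(x,\cdot)$ continuous for every $x$, $\mathcal Z$ dense, and $m=n$. Then, for every $T\ge1$,*
$$\mathbb E\,|\hat F-F_s(D,P)|\le C(1+s)e^{2s}\Big(\mathrm{Rad}_n+\sqrt{T/n}+\frac{\kappa(T)}P\Big).$$
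*Here $\mathrm{Rad}_n=\mathbb E\sup_y|\frac1n\sum_i\epsilon_i\,d(X_i,y)|$, with independent uniform signs $\epsilon_i$.*

*Proof:* See Appendix I. ∎

**Corollary 1.** (Dichotomy) *Let $P,R,s>0$. Each of $\mathcal R_n$, $\mathcal E_n$ and $\mathcal E_n^L(s)$ tends to zero if and only if $f(0)=\infty$. On $N$-letter alphabets, the worst-case sample size needed to estimate $L(s)$ with a fixed expected error $\varepsilon>0$ is bounded in $N$ if $f(0)=\infty$. It is $\Theta(\log N)$ if $f(0)<\infty$ and $\varepsilon<s\,\omega(0)/2$.*

For a fixed regular instance, the samples alone suffice for every $f$.

**Corollary 2.** (Consistency) *Let $R>0$, $\mathcal X$ be Polish, $d(x,\cdot)$ continuous for every $x$, and $p$ of full support. Take $\mathcal Z=\emptyset$ and $m=\lfloor n/\log^6n\rfloor$. For every $f$ and $P$, both $\mathbb E\hat{\mathsf D}$ and the distortion of Algorithm 1 below converge to $\mathsf D(R,P)$.*

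*Proof of the corollaries:* See Appendix J. ∎

## IV. Algorithmic Implementation and Convergence Analysis

A solution of the empirical problem is defined only on the training letters. To extend it to a new input without violating either constraint, we insert that input into a fresh sample. For a list $x^n$ and a law $b$ on $[m]$, let $\Delta(x^n,b)$ be the least value of $\sum_{i,j}\pi_{ij}d(x_i,Y_j)$ over couplings $\pi$ of $u_n$ and $b$ with $I(\pi)\le R$.

> **Algorithm 1** (Learned test channel)
>
> **Require:** independent samples $X^n$, $Y^m$ and $\tilde X^n$; levels $R$ and $P$; an input $x$.
>
> 1. Let $\hat b$ minimize $\Delta(X^n,b)$ subject to $D_f(u_m\|b)\le P$. The minimum is $\hat{\mathsf D}$.
> 2. Draw $U\sim u_n$. Let $\bar X^n$ be $\tilde X^n$ with entry $U$ replaced by $x$.
> 3. Find a coupling $\bar\pi$ attaining $\Delta(\bar X^n,\hat b)$.
> 4. Draw $J\sim\bar\pi(\cdot|U)$.
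>
> **Ensure:** $Y=Y_J$.

### A. From the Source to the Sample

We first show that a good coupling for the source yields a good empirically feasible coupling.

**Lemma 1.** (Change of marginals) *Let $\pi$ couple $\mu$ and $\nu$. For any laws $\mu'$ and $\nu'$, there is a coupling $\pi'$ of them with $I(\pi')\le I(\pi)$ and $\pi'(d)\le\pi(d)+\mathrm{TV}(\mu,\mu')+\mathrm{TV}(\nu,\nu')$.*

*Proof:* Pass the two coordinates independently through the kernels of maximal couplings, and apply data processing. ∎

**Lemma 2.** (Truncation) *Let $q=wp+q^\perp$ satisfy $D_f(p\|q)\le P$. For $T\ge1$, put $\mathrm{ex}_T(q)=q^\perp(\mathcal X)+\int(w-T)_+dp$.*

*(a) We have $\mathrm{ex}_T(q)\le\omega(1/T)$. There is a law $q'=w'p$ with $w'\le T$, $\mathrm{TV}(q,q')\le\mathrm{ex}_T(q)$, and*
$$D_f(p\|q')\le P-\mathrm{ex}_T(q)\,f(1/T).$$

*(b) For $T=n\rho_n$, we have $\mathrm{ex}_T(q)\le\rho_n$. If also $q\ll p$, then $\int(w\wedge T)^2dp\le3n\rho_n^2$.*

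*Proof:* See Appendix A. ∎

Sampled weights can violate the perception constraint, and $\varphi(w)$ may have infinite variance. The cost of repairing them is nevertheless independent of $\varphi$.

**Lemma 3.** (Restoring the constraint) *Let $w_1,\dots,w_m\ge0$ be i.i.d. with $\mathbb E\varphi(w_1)\le P'<\infty$. There are random $v_j\ge0$ with $\frac1m\sum_j\varphi(v_j)\le P'$ almost surely and*
$$\mathbb E\,\frac1m\sum_j|v_j-w_j|\le\frac{4\|w_1-1\|_2}{\sqrt m}.$$

*Proof:* See Appendix B. ∎

**Lemma 4.** (Sampling a coupling) *Let $q=wp+\nu$ be a law, where $w\ge0$, $\nu$ is a measure on $\mathcal Z$, and $\int\varphi(w)dp+f(0)\nu(\mathcal Z)\le P$. Let $\pi$ couple $p$ and $q$ with density $k\le e^\Lambda$ relative to $p\times q$, where $\Lambda\ge1$. Put*
$$\eta=\frac{1+\|k(x,y)w(y)\|_{L^2(p\times p)}}{\sqrt m}+\frac{\|k\|_{L^2(p\times q)}}{\sqrt n}.$$
*There is a random $\xi\ge0$ with $\mathbb E\xi\le C\eta$ such that, almost surely, some empirically feasible $\hat\pi$ satisfies*
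$$I(\hat\pi)\le I(\pi)+\Lambda\xi,\qquad\hat\pi(d)\le\pi(d)+\xi.$$

*Proof:* See Appendix C. ∎

### B. From the Sample to the Source

The remaining lemmas limit how optimistic the empirical problem can be.

**Lemma 5.** (Averaging) *Let $b$ be a measurable function of the data with $D_f(u_m\|b)\le P$. If $Y$ is the letter of a column drawn from $b$, then $D_f(p\|\mathrm{law}(Y))\le P$.*

*Proof:* Compare the joint laws of the data and the column when the column is drawn from $u_m$ and from $b$. Their divergence is $\mathbb E D_f(u_m\|b)\le P$. Under the first, the letter has law $p$. Apply data processing. ∎

**Lemma 6.** (Parametric form on general alphabets)

*(a) $F_s(D,P)=\max_{0\le t\le s}\{L(t)-tD\}$.*

*(b) For any $q$, the infimum of $I(\pi)+s(\pi(d)-D)_+$ over couplings of $p$ and $q$ is unchanged by requiring $d\pi/d(p\times q)\le e^{2s}$.*

*(c) For $t\ge0$, put $c_a(y)=\int e^{a(x)-td(x,y)}p(dx)$ and $\sigma(g)=\sup\{\int g\,dq:D_f(p\|q)\le P\}$. Then*
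$$L(t)=\max_{a:\mathcal X\to[0,t]\ \mathrm{Borel}}\Big\{\int a\,dp-\sigma(\log c_a)\Big\}.$$

*Proof:* See Appendix D. ∎

For $f\equiv0$, part (c) is the classical dual formula [24].

**Lemma 7.** (Validity of Algorithm 1) *For all $n$ and $m$, Algorithm 1 is a learning rule, and*
$$\mathsf D(R,P)\le\mathbb E\,d(X,Y)\le\mathbb E\hat{\mathsf D}+\sqrt{\frac{m\log(n+1)}{2n}}+\frac mn.$$

*Proof:* See Appendix E. ∎

**Remark 2.** (Coding) The proof gives $\mathbb E D_{KL}(P_{J|X,S}\|\hat b)\le R$, and both terminals can compute $\hat b$ from $S$. The Poisson functional representation [25], with a product of copies of $\hat b$ as reference law, therefore implements the channel on long blocks at rate at most $R+o(1)$. Neither terminal needs to know $p$.

## V. Examples

**Example 1.** Fix $P,R,s>0$ and consider the $\alpha$-divergences
$$f_\alpha(u)=\frac{u^\alpha-\alpha u+\alpha-1}{\alpha(\alpha-1)},$$
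defined by continuity at $\alpha=0,1$. For $\alpha<0$, $\varphi(t)$ grows like $t^{1-\alpha}$. Hence $\gamma=\infty$ and $\omega(\theta)\asymp\theta^{|\alpha|/(1+|\alpha|)}$. For $\alpha=0$, we have $\gamma=1$ and $\omega(\theta)\asymp1/\log(e/\theta)$. For $\alpha>0$, $f(0)$ is finite. Theorems 1 and 2 give the following.

**Table I.** Worst-case behavior over all instances.

| Constraint | Excess distortion $\mathcal R_n$ | Order of $\mathcal E_n^L(s)$ |
|---|---|---|
| Perfect realism ($\alpha=0$ with $P=0$) | $\sim R/\log n$ | $n^{-1/2}$ |
| $\alpha\le-1$, including reverse $\chi^2$ | $\sim R/\log n$ | $n^{-1/2}$ |
| $-1<\alpha<0$ | $\sim R/\log n$ | $n^{\alpha/(1-\alpha)}$ |
| Reverse KL ($\alpha=0$) | $\sim(R+P)/\log n$ | $1/\log n$ |
| Forward KL ($\alpha=1$) | $\to1-e^{-P}$ | $1$ |
| Total variation | $\to P\wedge1$ | $1$ |
| No constraint | $\to1$ | $1$ |

Under reverse $\chi^2$, for instance, $L(s)$ is obtained to expected error $\varepsilon$ from an RDP problem with $O(\varepsilon^{-2})$ letters, whatever the original alphabet.

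**Example 2.** Let $\mathcal X$ be the ball of radius $1/2$ about the origin of a separable Hilbert space, and let $d(x,y)=\|x-y\|^2$. Expanding the square gives $\mathrm{Rad}_n\le C/\sqrt n$. For fixed $P,s>0$, Theorem 3 gives these dimension-free error bounds.

- For total variation, or no constraint, $\kappa(1)=0$ and the error is $O(n^{-1/2})$.
- For Jensen–Shannon, $\kappa(T)=\log(1+1/T)$ and the error is $O(n^{-1/3})$.
- For $\alpha>0$, $\kappa(T)=T^{-\alpha}/\alpha$ and the error is $O(n^{-\alpha/(1+2\alpha)})$.

## VI. Conclusion and Future Directions

For bounded distortion and $P>0$, the value $f(0)$ decides whether the RDPF can be computed and achieved from samples uniformly over alphabets. The mass profile $\omega$ then determines the optimal order of the error in the Lagrangian.

Several questions remain. The two bounds in Theorem 2 do not match in their dependence on $s$. We do not claim that the rates in Example 2 are optimal, and the program behind them has infinitely many columns. Unbounded distortions and codes without a shared training set are not treated.

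## Appendix A: Proof of Lemma 2

(a) Let $\theta=p(w>T)\le1/T$. Apply (1) to the union of $\{w>T\}$ and a $p$-null set carrying $q^\perp$. This gives $\mathrm{ex}_T(q)\le\omega(\theta)\le\omega(1/T)$.

Since $\int(1-w)_+dp=\mathrm{ex}_1(q)\ge\mathrm{ex}_T(q)$, there is $c\in[0,1]$ for which $w'=w\wedge T+c(1-w)_+$ integrates to one. This operation moves mass $\mathrm{ex}_T(q)$. On $\{w<1\}$ it does not increase $\varphi$. Because $f$ is nonincreasing on $(0,1]$, we have $f(0)\ge f(1/T)$ and
$$\varphi(t)-\varphi(T)\ge(t-T)f(1/T),\qquad t\ge T.$$
Integrating proves the divergence bound.

(b) Write $\rho=\rho_n$. If $\theta>1/n$, then $T\theta\le\omega(\theta)\le\rho\sqrt{n\theta}<T\theta$, a contradiction. Thus $\mathrm{ex}_T(q)\le\omega(1/n)\le\rho$.

If $q\ll p$, the law of $w$ has mean one. It is therefore a mixture of mean-one laws on at most two points [26, Lemma 14.4]. Consider a nondegenerate component, with upper point $t>1$ of probability $\beta$, and let $G$ be its mean of $\varphi$. Mix it with the point mass at $1$, keeping weight $\tau=\min(1,P/G)$, where $\tau=1$ if $G=0$. The resulting density has divergence at most $P$, so (1) gives $t\beta\tau\le\omega(\beta\tau)$.

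If $\beta\tau\ge1/n$, squaring gives $t^2\beta\tau\le n\rho^2$. Otherwise $t\beta\tau\le\rho$, so $Tt\beta\tau\le n\rho^2$. For $P>0$, both cases yield
$$(t\wedge T)^2\beta\le n\rho^2(1+G/P).$$
The mixture average of $G$ is at most $P$, so $\int_{w>1}(w\wedge T)^2dp\le2n\rho^2$. For $P=0$, almost every component has $G=0$ and $\tau=1$, and the same bound follows. The set $\{w\le1\}$ contributes at most $1\le n\rho^2$. ∎

## Appendix B: Proof of Lemma 3

Put $z_j=|w_j-1|$ and $g_j=\varphi(w_j)$. For $x_j\in[0,1]$, the value $v_j=1+x_j(w_j-1)$ satisfies $\varphi(v_j)\le x_jg_j$. Choose $x$ to minimize $\frac1m\sum_j(1-x_j)z_j$ subject to $\frac1m\sum_jx_jg_j\le P'$. By linear programming duality, the minimum equals
$$\sup_{\lambda\ge0}\Big\{\frac1m\sum_j\min(z_j,\lambda g_j)-\lambda P'\Big\}.$$
We have $\mathbb E\min(z_1,\lambda g_1)\le\lambda P'$. Also $\min(z,\lambda g)=\int_0^1z\,\mathbf 1\{g>\tau z/\lambda\}\,d\tau$ for $\lambda>0$. Hence the minimum is at most
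$$\sup_{r\ge0}\Big|\frac1m\sum_jz_j\mathbf 1\{g_j>rz_j\}-\mathbb E\,z_1\mathbf 1\{g_1>rz_1\}\Big|.$$
By symmetrization, its expectation is at most $\frac2m\mathbb E\sup_r|\sum_j\epsilon_jz_j\mathbf 1\{g_j>rz_j\}|$. Given the $w_j$, sort the nonzero terms by $g_j/z_j$. The sums are then partial sums of a martingale. Doob's inequality bounds their expected maximum by $2(\sum_jz_j^2)^{1/2}$, and Jensen's inequality completes the proof. ∎

## Appendix C: Proof of Lemma 4

Let $\hat q$ give mass $w(Y_j)/m$ to column $j$ and agree with $\nu$ on $\mathcal Z$. For a function $h$ on $\mathcal X^2$, let $\hat h=\int h\,d(u_n\times\hat q)$. This is unbiased for $\int h\,d(p\times q)$. Replacing the two sample averages by their means, one at a time, gives
$$\mathbb E|\hat h-\mathbb E\hat h|\le\frac{\|h\|_{L^2(p\times q)}}{\sqrt n}+\frac{\|hw\|_{L^2(p\times p)}}{\sqrt m}\le2\eta\quad\text{if }|h|\le1+k.\tag{3}$$
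The last step uses Jensen's inequality and the identity $\int k(x,y)p(dx)=1$, valid for $q$-almost every $y$.

Let $M=k\cdot(u_n\times\hat q)$, with total mass $Z$ and marginals $M_1,M_2$. The marginal identities for $k$ and the same variance bounds give
$$\mathbb E\|M_1-u_n\|_1\le\eta,\qquad\mathbb E\|M_2-\hat q\|_1\le\eta,\qquad\mathbb E|Z-1|\le\eta.$$

*The column marginal.* Apply Lemma 3 with $P'=P-f(0)\nu(\mathcal Z)$, and consider the measure with masses $v_j/m$ and $\nu$. If its total mass exceeds one, lower the $v_j>1$ toward $1$ and lower $\nu$ toward $0$ until the mass is one. If its total mass is below one, raise the $v_j<1$ toward $1$. Neither operation increases $\frac1m\sum_j\varphi(v_j)+f(0)\nu(\mathcal Z)$. Using (3) with $h=1$, we obtain a law $b$ with $D_f(u_m\|b)\le P$ and $\mathbb E\|b-\hat q\|_1\le C\eta$.

*The coupling.* Put $h_1=k\log k-k+1$ and $h_2=kd$. Then $0\le h_1\le\Lambda(1+k)$, $\mathbb E\hat h_1=I(\pi)$ and $\mathbb E\hat h_2=\pi(d)$.

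Suppose $Z>0$, and let $\pi^\circ=M/Z$. Mutual information is at most the relative entropy to any product law. With $\log x\le x-1$, this gives
$$I(\pi^\circ)\le\int\log k\,d\pi^\circ+\log\frac{\|\hat q\|_1}Z\le\frac{\hat h_1}Z.$$
Mix $\pi^\circ$, with weight $Z\wedge1$, with the product of its marginals. The result has mutual information at most $\hat h_1$ and distortion at most $\hat h_2+|Z-1|$. Its marginals are within $|Z-1|$ of $M_1$ and $M_2$ in $\ell^1$. Use Lemma 1 to change them to $u_n$ and $b$. If $Z=0$, take $u_n\times b$ instead.

In both cases the claim holds with
$$\xi=\frac{|\hat h_1-I(\pi)|}\Lambda+|\hat h_2-\pi(d)|+2|Z-1|+\|M_1-u_n\|_1+\|M_2-b\|_1.\qquad∎$$

## Appendix D: Proof of Lemma 6

We use two known results.

- Fan's minimax theorem [27]: $\max_A\inf_B\Phi=\inf_B\max_A\Phi$ when $A$ is compact and convex, $B$ is convex, and the real function $\Phi$ is concave and upper semicontinuous on $A$ and convex on $B$.
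- Existence of Schrödinger potentials [28, Theorem 4.2]: for laws $p,q$ and a bounded Borel cost $td$, some coupling has density $e^{a(x)+a'(y)-td(x,y)}$ relative to $p\times q$, with $a,a'$ Borel.

The Donsker–Varadhan inequality, applied conditionally on $y$, gives
$$I(\pi)+t\pi(d)\ge\Phi(a,q):=\int a\,dp-\int\log c_a\,dq\tag{4}$$
for every coupling $\pi$ of $p$ and $q$ and every bounded $a$.

For the Schrödinger coupling, the marginal equations show that $a$ has oscillation at most $t$ and that $a'=-\log c_a$. Normalize $a$ to take values in $[0,t]$. The density is then at most $e^{2t}$, and (4) is an equality. So this coupling minimizes $I+t\pi(d)$ among couplings of $p$ and $q$, and the minimum is $\max_a\Phi(a,q)$.

For (a), write $s(x)_+=\max_{0\le t\le s}tx$ and apply Fan's theorem on the feasible couplings with finite $I$.

For (b), apply it on the couplings of $p$ and $q$ with density at most $e^{2s}$. This class contains an unrestricted minimizer of $I+t\pi(d)$ for every $t\le s$. The restricted infimum thus equals $\max_t\inf_\pi\{I(\pi)+t(\pi(d)-D)\}$, which is at most the unrestricted infimum.

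For (c), the set $\{0\le a\le t\}$ is weakly compact in $L^2(p)$. On it, $\Phi(\cdot,q)$ is concave and norm-continuous, hence weakly upper semicontinuous. Also $\Phi$ is affine in $q$. Apply Fan's theorem to $L(t)=\inf_q\max_a\Phi(a,q)$. ∎

## Appendix E: Proof of Lemma 7

Let the input be $X\sim p$. Given $(X^n,Y^m)$, the list $\bar X^n$ is i.i.d. with law $p$ and is independent of $U$. Hence, given $(X^n,Y^m,\bar X^n)$, the pair $(U,J)$ has law $\bar\pi$. In particular $J\sim\hat b$, and Lemma 5 gives the perception constraint. By convexity of relative entropy,
$$I(X;Y|S)\le\mathbb E D_{KL}(P_{J|X,S}\|\hat b)\le\mathbb E D_{KL}(\bar\pi(\cdot|U)\|\hat b)=\mathbb E I(\bar\pi)\le R.$$
So Algorithm 1 is a learning rule, which gives the first inequality.

Since $X=\bar X_U$, its distortion is $\mathbb E\bar\Delta(\hat b)$, where $\bar\Delta(b)=\mathbb E[\Delta(X^n,b)|Y^m]$ for each fixed $b$. This is at most
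$$\mathbb E\hat{\mathsf D}+\mathbb E\sup_b\{\bar\Delta(b)-\Delta(X^n,b)\}.$$
Changing one $X_i$ changes $\Delta$ by at most $1/n$. Given $Y^m$, the bounded differences inequality therefore makes each term in the supremum sub-Gaussian with variance proxy $1/(4n)$.

By Lemma 1, both $\Delta$ and $\bar\Delta$ are $1$-Lipschitz in $b$ for $\mathrm{TV}$. Every $b$ is within $m/(2n)$ of one of at most $(n+1)^m$ laws with entries in $\frac1n\mathbb Z$. The sub-Gaussian maximal inequality over these laws gives the stated bound. ∎

## Appendix F: Proof of Theorem 1, Upper Bounds

Here $n$ is large, and $O(\cdot)$ and $o(\cdot)$ depend only on $f,P,R$. Put
$$\ell=\log n,\qquad\delta=\ell^{-3},\qquad m=\lfloor n\delta^2\rfloor,\qquad T=m\delta^2,$$
and let $1\le T_1\le T\delta^3$. Fix a feasible $\pi$ with $I(\pi)\le R$ and output law $q$.

*Step 1: removing rare letters.* Let $\lambda_1=\mathrm{ex}_{T_1}(q)$. Lemmas 1 and 2 give a coupling $\pi'$ of $p$ and $q'=wp$, with $w\le T_1$, such that
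$$I(\pi')\le R,\qquad\pi'(d)\le\pi(d)+\lambda_1,\qquad P':=D_f(p\|q')\le P-\lambda_1f(1/T_1).$$

*Step 2: removing rare pairs.* Let $k=d\pi'/d(p\times q')$, $B=\{k\max(w,1)>T\}$ and $\lambda_2=\pi'(B)$. On $B$ we have $k>T/T_1\ge\delta^{-3}$. Put
$$k_0=(1-\delta)k\mathbf 1_{B^c},\qquad\lambda=\delta+(1-\delta)\lambda_2.$$
The functions $r(x)=1-\int k_0\,dq'$ and $c(y)=1-\int k_0\,dp$ take values in $[0,1]$, and both have mean $\lambda$. So $k''=k_0+rc/\lambda$ is the density of a coupling $\pi''$ of $p$ and $q'$. It satisfies
$$k''\max(w,1)\le T+T_1/\delta\le2T,\qquad\pi''(d)\le\pi'(d)+\lambda.$$

If $\lambda=1$, then $I(\pi'')=0$. Otherwise apply the convexity bound
$$(a+b)\log(a+b)\le a\log\frac a{1-\lambda}+b\log\frac b\lambda$$
to the two parts of $k''$. Using $-(1-\lambda)\log(1-\lambda)\le\lambda$ and $\lambda\ge\delta$, we get
$$\begin{aligned}I(\pi'')&\le(1-\delta)\int_{B^c}\log k\,d\pi'+\lambda+2\lambda\log\tfrac1\delta\\&\le R-3(1-\delta)\lambda_2\log\tfrac1\delta+3\lambda\log\tfrac1\delta=R+3\delta\log\tfrac1\delta.\end{aligned}$$

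*Step 3: sampling.* Apply Lemma 4 to $\pi''$ with $\Lambda=\ell$. Both squared norms in $\eta$ are at most $2T$, so $\eta=O(\delta)$. We obtain an empirically feasible coupling with mutual information at most $R+\xi'$, where $\xi'\ge0$ and $\mathbb E\xi'=O(\ell^{-2})$. Mixing it with the product of its marginals reduces this to $R$, at a distortion cost of at most $\xi'/R$. Therefore
$$\mathbb E\hat{\mathsf D}\le\pi(d)+\lambda_1+\lambda_2+O(\ell^{-2}).\tag{5}$$

*Step 4: the removed mass.* From $\log k\ge1-1/k$ we get $\int_{B^c}\log k\,d\pi'\ge-\lambda_2$. Hence
$$\int_B\log k\,d\pi'\le R+\lambda_2.\tag{6}$$

For (i), take $T_1=\sqrt T$. Then $\lambda_1\le\omega(T^{-1/2})$, and (6) gives $\lambda_2(\frac12\log T-1)\le R$. Thus $\lambda_1+\lambda_2\le\omega(0)+o(1)$.

For (ii), take $T_1=T\delta^3$. Fix $\gamma'\in(0,\gamma)$, and choose $T_0\ge1$ with $f(1/t)\ge\gamma'\log t$ for $t\ge T_0$. Step 1 gives $\lambda_1\log T_1\le(P-P')/\gamma'$. Also
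$$\int_B\log\max(w,1)\,d\pi'\le\lambda_2\log T_0+\int_{w>T_0}w\log w\,dp\le\lambda_2\log T_0+\frac{P'}{\gamma'}.$$
Adding (6) gives $\lambda_2(\log T-1-\log T_0)\le R+P'/\gamma'$. Since $\log T\sim\log T_1\sim\ell$ and $\gamma'$ is arbitrary,
$$\lambda_1+\lambda_2\le\frac{R+P/\gamma+o(1)}\ell.$$

*Step 5: conclusion.* Let $\Gamma_n$ be the bound from Step 4. It depends neither on $\pi$ nor on the instance. Taking the infimum in (5) and using Lemma 7,
$$\mathsf D(R,P)\le\mathbb E\,d(X,Y)\le\mathbb E\hat{\mathsf D}+O(\ell^{-2})\le\mathsf D(R,P)+\Gamma_n+O(\ell^{-2}).$$
Algorithm 1 uses at most $3n$ samples, so $\mathcal R_{3n}\le\Gamma_n+O(\ell^{-2})$.

For estimation, average $\lceil\ell^4\rceil$ independent copies of $\hat{\mathsf D}\in[0,1]$ and subtract $\Gamma_n/2$. The expected error is at most $\Gamma_n/2+O(\ell^{-2})$, and the logarithm of the total sample size is $(1+o(1))\ell$. Both minimax quantities are nonincreasing in the sample size, so the upper bounds follow. ∎

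## Appendix G: Proof of Theorem 1, Lower Bounds

We use the standard two-prior argument. Fix $(\mathcal X,d)$ and two priors on $p$. Suppose that $\mathsf D(R,P)\ge D_0$ under the first and $\mathsf D(R,P)\le D_1$ under the second. Suppose also that the two mixture laws of $n+1$ samples are within total variation $\tau\le1$. Then
$$\mathcal E_n\ge\tfrac12(D_0-D_1)(1-\tau),\qquad\mathcal R_n\ge D_0-D_1-\tau.\tag{7}$$

For the first bound, integrate $(D_0-\hat\theta)_++(\hat\theta-D_1)_+\ge D_0-D_1$ against the minimum of the two laws. This needs only the laws of $n$ samples, and it applies to any functional of $p$. For the second, the distortion of a rule is the mean of a $[0,1]$-valued function of $(S,X)$. That mean is at least $D_0$ under the first prior, hence at least $D_0-\tau$ under the second.

### Part (i)

Let $r>2$ be prime and $\mathcal X=\mathbb F_r^{n+3}$. Set $d(x,y)=0$ if $x=y$, or if $y\ne0$ and $\langle x,y\rangle=0$. Otherwise set $d(x,y)=1$.

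The first prior is concentrated on the uniform law $p_0$. For every $y$, $p_0\{x:d(x,y)=0\}\le2/r$. Data processing gives $\pi(d=0)\log(r/2)\le I(\pi)+\log2$. Hence
$$\mathsf D(R,P)\ge1-\frac{R+\log2}{\log(r/2)},\qquad L(s)\ge s-\frac{s\log2}{\log(r/2)},$$
where the second bound assumes $\log(r/2)\ge s$.

The second prior picks a uniform nonzero $y$ and takes the uniform law $p_y$ on the hyperplane $y^\perp$. The output law $(1-\omega(0))p_y+\omega(0)\delta_y$ satisfies the perception constraint, by data processing from the pair $\mathrm{Ber}(0),\mathrm{Ber}(\omega(0))$. Using it independently of the input gives $\mathsf D(R,P)\le1-\omega(0)$ and $L(s)\le s(1-\omega(0))$.

The inner product of $dp_y/dp_0$ and $dp_{y'}/dp_0$ in $L^2(p_0)$ is $r$ if $y$ and $y'$ are parallel, and $1$ otherwise. Two independent choices are parallel with probability at most $r^{-n-2}$. So the $\chi^2$-divergence of the $(n+1)$-sample mixture from $p_0^{n+1}$ is at most $1/r$, and $\tau\le r^{-1/2}$. Letting $r\to\infty$ in (7) gives, for every $n$,
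$$\mathcal R_n\ge\omega(0),\qquad\mathcal E_n\ge\omega(0)/2,\qquad\mathcal E^L_n(s)\ge s\,\omega(0)/2.\tag{8}$$

### Part (ii)

Let $\mathcal X=[0,1]\cup\{\star\}$. Set $d(x,y)=0$ if $x=y$ or $y=\star$, and $d(x,y)=1$ otherwise. Fix $\varepsilon\in(0,1)$ and an integer $J\ge2/\varepsilon$. Implied constants may depend on these choices.

*Matching moments.* For $K>1$, Lagrange interpolation gives numbers $c_0,\dots,c_J$ with $g(1)=\sum_ic_i\,g(iK)$ for all polynomials $g$ of degree at most $J$. As $K\to\infty$, we have $c_0\to1$ and $c_i\to0$ for $i\ge1$. Fix $K$ with $c_0>0$ and $\sum_{i\ge1}|c_i|\le\varepsilon$. The measures
$$\mu_0=\sum_{i\ge0}(c_i)_+\,\delta_{iK},\qquad\mu_1=\delta_1+\sum_{i\ge1}(-c_i)_+\,\delta_{iK}$$
have equal moments of orders $0,\dots,J$. Also $\mu_0((0,\infty))\le\varepsilon$.

*The priors.* Put $\ell=\log n$, $a=n^{-1-\varepsilon}$ and $\lambda=(1-\varepsilon)R/\ell$. For $h\in\{0,1\}$, construct a random measure $\Xi_h$ as follows.

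- For each $t>0$ in the support of $\mu_h$, place atoms of mass $at$ at the points of an independent Poisson process on $[0,1]$ with intensity $\lambda\mu_h(\{t\})/(at)$.
- Add $1-\lambda\mu_h((0,\infty))$ times Lebesgue measure.
- If $h=1$, add mass $1/(n\ell^2)$ at $\star$.

Let $p$ be $\Xi_h$ normalized. The total mass of the atoms of each size has variance $O(1/n)$. With probability $1-O(n^{-1/2})$, all these totals are within $n^{-1/4}$ of their means. Prior $h$ is the law of $p$ conditioned on this event. On it, $\Xi_h(\mathcal X)=1+O(n^{-1/4})$.

*Value under prior $0$.* Here $p(\star)=0$ and $f(0)=\infty$, so every feasible coupling has $q(\star)=0$. A coupling with finite mutual information is absolutely continuous with respect to $p\times q$. Thus, almost surely, $X=Y$ only when $X$ is an atom of $p$. It follows that
$$\mathsf D(R,P)\ge1-\varepsilon\lambda-o(1/\ell).$$

*Value under prior $1$.* Let $A$ be the set of atoms with $t=1$, so that $p(A)=\lambda+O(n^{-1/4})$. Put $\beta=(1-\varepsilon)P/(\gamma\ell)$. Let $q$ equal $p$ on $A$, give mass $p(\star)+\beta$ to $\star$, and be proportional to $p$ elsewhere. If $\beta=0$, then $q=p$. Otherwise, by continuity of $\varphi$ at $1$,
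$$D_f(p\|q)=q(\star)f\big(p(\star)/q(\star)\big)+o(1)=(1-\varepsilon)P+o(1)\le P$$
for large $n$.

Output $Y=X$ when $X\in A$, and otherwise draw $Y$ independently from $q(\cdot|A^c)$. Then $Y\sim q$. The output depends on $X$ only through the variable that equals $X$ on $A$ and is blank elsewhere. The entropy of that variable is $(1+\varepsilon)\lambda\ell+o(1)=(1-\varepsilon^2)R+o(1)\le R$. Hence
$$\mathsf D(R,P)\le1-\lambda-\beta+o(1/\ell).$$

*Indistinguishability.* First omit the conditioning, and observe a Poisson process with intensity $2n\,\Xi_h$. It hits $\star$ with probability at most $2/\ell^2$. By the marking theorem, the locations in $[0,1]$ hit exactly $j$ times, for $j\ge1$, form independent homogeneous Poisson processes with intensities
$$\nu_{h,j}=2n\Big[(1-\lambda\|\mu_h\|_1)\mathbf 1\{j=1\}+\lambda\int g_j(2nat)\,\mu_h(dt)\Big],\qquad g_j(z)=\frac{e^{-z}z^{j-1}}{j!}.$$
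The total variation between the two observations on $[0,1]$ is thus at most $\sum_j|\nu_{0,j}-\nu_{1,j}|$.

Expand each $g_j$ in powers of $z$. Terms of degree at most $J$ cancel by moment matching. The absolute coefficients of $z^i$, summed over $j$, total at most $2^{i+1}/(i+1)!\le2$. Since $2nat\le2JKn^{-\varepsilon}$,
$$\sum_j|\nu_{0,j}-\nu_{1,j}|=O(n^{1-\varepsilon(J+1)})=O(1/n).$$

Restoring the conditioning adds $O(n^{-1/2})$. Given $\Xi_h$ and their number, the Poisson points in random order are i.i.d. from $p$. There are at least $n+1$ of them except with exponentially small probability. Hence $\tau=O(\ell^{-2})$.

Now apply (7) with
$$D_0-D_1=\frac{(1-\varepsilon)^2R+(1-\varepsilon)P/\gamma-o(1)}\ell.$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix H: Proof of Theorem 2

Write $F=F_s(D,P)$, $\rho=\rho_n$ and $T=n\rho$. We use the identity
$$\mathbb E|\hat F-F|=2\,\mathbb E(\hat F-F)_++(F-\mathbb E\hat F).\tag{9}$$

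*First term.* Start from a coupling arbitrarily close to optimal for $F$. By Lemmas 1 and 2, at cost $s\rho$ we may take its output law to be $wp$, with $w\le T$ and $\int w^2dp\le3n\rho^2$. By Lemma 6(b) we may also take $k\le e^{2s}$. Lemma 4 then applies with $\Lambda=1+2s$ and $\eta\le4e^{2s}\rho$. It gives $\mathbb E(\hat F-F)_+\le C(1+s)e^{2s}\rho$.

*Second term.* Choose nonrandom $t$ and $a$ attaining the maxima in Lemma 6(a) and (c). Put
$$\hat c(y)=\frac1n\sum_ie^{a(X_i)-td(X_i,y)},\qquad\zeta=\frac{\hat c}{c_a}-1.$$
Let $\hat\sigma(g)$ be the supremum of $\int g\,db$ over column laws with $D_f(u_m\|b)\le P$. Apply (4) to the empirical problem. Since $\log\hat c\le\log c_a+\zeta$,
$$\hat F\ge\frac1n\sum_ia(X_i)-\hat\sigma(\log c_a)-\hat\sigma(\zeta)-tD.$$
Lemma 5, applied to a maximizing $b$, gives $\mathbb E\hat\sigma(\log c_a)\le\sigma(\log c_a)$. Therefore
$$F-\mathbb E\hat F\le\mathbb E\hat\sigma(\zeta).\tag{10}$$

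For each $y$, $\zeta(y)+1$ is an average of $n$ independent mean-one variables in $[0,e^{2s}]$. So $\zeta\le e^{2s}$ and $\mathbb E\zeta(Y_j)^2\le e^{2s}/n$. Split the density $nb$ at level $T$. Lemma 2(b) on $([n],u_n)$ and the Cauchy–Schwarz inequality give
$$\hat\sigma(\zeta)\le\sqrt{3n}\,\rho\,\Big(\frac1n\sum_j\zeta(Y_j)^2\Big)^{1/2}+\rho e^{2s}.$$
The mean of the right side is at most $3e^{2s}\rho$. This proves (2). Splitting $n$ samples into two halves gives the upper bound on $\mathcal E_n^L(s)$, because $\sqrt n\rho_n$ is nondecreasing in $n$.

*Lower bound.* Let $\mathcal X=[0,1]$ and $A=[0,\frac12)$. Use the metric
$$d(x,y)=1-\tfrac14\mathbf 1_A(x)-\tfrac14\mathbf 1_A(y)\quad(x\ne y),\qquad d(x,x)=0.$$
Let $p_\theta$ spread mass $\theta$ uniformly on $A$ and mass $1-\theta$ uniformly on $A^c$. As $p_\theta$ has no atoms, finite mutual information forces $X\ne Y$ almost surely. By (1), an independent output with law $p_{\omega(\theta)}$ is optimal, and
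$$L(s)=s-\tfrac s4(\theta+\omega(\theta)).$$

The Hellinger affinity of $p_{\sin^2v}$ and $p_{\sin^2v'}$ is $\cos(v-v')$ for $v,v'\in[0,\pi/2]$. Their $n$-fold products are therefore within total variation $\sqrt n|v-v'|$.

For $\theta\ge1/n$, divide $[0,\arcsin\sqrt\theta]$ into at most $5\sqrt{n\theta}$ intervals of length at most $1/(2\sqrt n)$. Across one of them, $L(s)$ changes by at least $s(\omega(\theta)-\omega(0))/(20\sqrt{n\theta})$. The first bound in (7), with $\tau=\frac12$, yields
$$\mathcal E^L_n(s)\ge\frac s{80}\cdot\frac{\omega(\theta)-\omega(0)}{\sqrt{n\theta}}.$$
Together with (8), this gives $s\rho_n\le82\,\mathcal E^L_n(s)$. ∎

## Appendix I: Proof of Theorem 3

By Lemma 1, $\hat F$ is a decreasing limit of programs with finitely many free columns, so it is measurable. Since $F,\hat F\in[0,s]$, we may assume $\tau:=\kappa(T)/P<1$. We again bound the two terms of (9).

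*First term.* Take a nearly optimal coupling, and replace its output law by the mixture that gives weight $\tau$ to $p$. By Lemma 1 this costs at most $s\tau$. The new output law $q=w_0p+q^\perp$ has divergence at most $P-\kappa(T)$.

Write $q=wp+\nu$ with $w=w_0\wedge T$. Convexity gives
$$\varphi(T)+f(0)(t-T)\le\varphi(t)+\kappa(T)(t-T),\qquad t\ge T.$$
Hence $\int\varphi(w)dp+f(0)\nu(\mathcal X)\le P$.

With probability $(d\nu/dq)(Y)$, replace the output $Y$ by a nearby point of $\mathcal Z$. This moves $\nu$ onto $\mathcal Z$ without increasing mutual information. By dominated convergence, its distortion cost can be made arbitrarily small. Now apply Lemma 6(b) and Lemma 4. Since $\int w^2dp\le T$,
$$\mathbb E(\hat F-F)_+\le s\tau+C(1+s)e^{2s}\sqrt{T/n}.$$

*Second term.* Inequality (10) remains valid. In its proof, use a near-maximizer $b$ that puts all its free mass on one fixed near-maximizer of $c_a$ in $\mathcal Z$. Since $c_a\ge e^{-s}$,
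$$F-\mathbb E\hat F\le e^s\,\mathbb E\sup_y|\hat c(y)-c_a(y)|.$$
The maps $v\mapsto e^{a(X_i)}(e^{-tv}-1)$ vanish at $0$ and are $se^s$-Lipschitz on $[0,1]$. The contraction inequality [29, Theorem 4.12] says that such maps increase an absolute Rademacher average by at most twice their Lipschitz constant. After symmetrization, the right side is therefore at most $4se^{2s}\mathrm{Rad}_n+2e^{2s}/\sqrt n$. ∎

## Appendix J: Proofs of Corollaries 1 and 2

*Corollary 1.* The equivalences and the bounded sample size follow from Theorems 1(i) and 2, since $\rho_n\to\omega(0)$.

Let $f(0)<\infty$. On $N$ letters, $\mathrm{Rad}_n\le\sqrt{2\log(2N)/n}$. Theorem 3, with a large fixed $T$, shows that $O(\log N)$ samples suffice. Conversely, if $\varepsilon<s\,\omega(0)/2$, one fixed large prime $r$ in Appendix G(i) forces error above $\varepsilon$ whenever $N\ge r^{n+3}$. Any extra letters receive probability zero and distortion one to all other letters.

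*Corollary 2.* Take a nearly optimal coupling, and cover $\mathcal X$ by countably many small open balls. When $Y$ falls in a $p$-null set carrying $q^\perp$, redraw it from $p$ conditioned on the first ball containing it.

Mutual information does not increase. Neither does the divergence, because $\varphi(t+v)\le\varphi(t)+f(0)v$ for $v\ge0$. The change in distortion vanishes with the radius of the balls. We may therefore assume $q\ll p$.

In Appendix F, with $T_1=\sqrt T$, both $\lambda_1=\int(dq/dp-T_1)_+dp$ and $\lambda_2$ then tend to zero. The claim follows from (5) and Lemma 7. ∎
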